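# The Cost of Jointly Informative Features in Gaussian Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

SUMMARY: Features with no marginal effect can multiply the separation between classes by a large factor only when the covariance matrix is ill-conditioned. We determine how many observations are then needed to use them, for a fixed number of Gaussian classes whose means differ on a small known set of features. With no eigenvalue condition, the minimax excess misclassification rate on any known covariance graph has order $\min(1,C_{\max}/n)$, where $C_{\max}\ge2$ is the size of the largest connected component meeting that set. With a degree bound $d\ge3$ and eigenvalues in $[1/\kappa,1]$, the worst-case order is $\min(1,d\kappa/n)$ if the graph is known and $\min(1,d^2\kappa^2\log p/n)$ if it is not. The last two rates hold when the dimension $p$ exceeds a fixed power of $nd\kappa$ and $\kappa\ge\log^8p$.

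KEY WORDS: Condition number; connected components; covariance graph; Fisher's discriminant analysis; jointly informative features; minimax rate.

## 1 Introduction

In ultrahigh-dimensional classification, a feature with the same distribution in every class can still be useful. For example, in the kidney transplant data analyzed by Li, Hong and Li (2019), gene *IPO5* barely separates two tissue types, yet improves classification when paired with gene *TTC37*. Those authors call a feature marginally informative (MI) if its mean varies across classes, and jointly informative (JI) if it enters Fisher's rule without being MI. Their multiclass linear discriminant analysis (mLDA) thresholds the sample covariance matrix, collects the connected components containing MI features, and inverts the thresholded matrix on each component.

A JI feature helps by cancelling noise in the MI features. If the covariance matrix has condition number $\kappa$, the Kantorovich inequality shows that JI features multiply the squared Mahalanobis distance by at most $(1+\kappa)^2/(4\kappa)$; see Bickel and Levina (2004). A large gain therefore requires a large $\kappa$, while the theory of mLDA treats $\kappa$ as a constant. We ask how many observations are needed when $\kappa$ is large, and whether this number is governed by the size of the components or by the sparsity within them.

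The guarantees of Shao et al. (2011) for sparse covariance matrices, and the minimax rates of Cai and Zhang (2019) for sparse discriminant directions, also keep $\kappa$ bounded. For a covariance graph of degree $d$, the squared operator norm error is of order $d^2\log p/n$ when the graph is unknown (Bickel and Levina, 2008; Cai and Zhou, 2012). It is at most $d/n$, up to logarithms, when the graph is known (Levina and Vershynin, 2012; Chen et al., 2012). When converted into guarantees for Fisher's rule, both bounds acquire a factor $\kappa^2$. Likelihood methods use the known zeros more efficiently (Anderson, 1973; Chaudhuri et al., 2007), but the finite sample theory of Zwiernik et al. (2017) takes $n$ at least proportional to $p$. Sparse *precision* graphs can be learned with no condition number bound (Misra et al., 2020).

We give three answers. First, without an eigenvalue condition, only the size of a component matters: a known path is as hard as a clique of the same size. Second, on a known graph of degree $d$, order $d\kappa$ observations are sufficient and, in the worst case, necessary. This removes a factor $\kappa$ from the bounds above. Third, on an unknown graph the second factor $\kappa$ cannot be removed, and the required sample size has order $d^2\kappa^2\log p$. Throughout, the classes are Gaussian and the MI features are few and known. The last two answers are sharp under the growth conditions of Corollary 1.

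Section 2 sets out the problem and the classifier, and Section 3 states the rates. Section 4 shows in a small example why inverting a thresholded matrix is not enough. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Classification on an Ill-Conditioned Covariance Graph

### 2.1 Notation

For a matrix $A$, write $A'$ for its transpose and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for its operator, Frobenius and nuclear norms. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The coordinate vectors are $e_j$, and $\Phi$ is the standard normal distribution function. For a graph $\mathcal G$ on $\{1,\dots,p\}$, let $\mathcal L(\mathcal G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $\mathcal G$. The degree of a graph is its maximum vertex degree. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the number of classes $K\ge2$.

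### 2.2 Known Graphs and Unknown Graphs

In class $k$, the feature vector is $X\sim N(\mu_k,\Sigma)$. We observe $n\ge2K$ independent training vectors, of which $n_k\ge n/(2K)$ come from class $k$. The class of a new observation is uniform. Put $\Omega=\Sigma^{-1}$ and $\Delta_{kl}^2=(\mu_k-\mu_l)'\Omega(\mu_k-\mu_l)$.

Fix a known set $\mathcal S_1$ of $s\ge1$ features. Let $\Theta(\mathcal G,\kappa)$ consist of the parameters satisfying the following conditions.

(C1) For all $k\ne l$, $\mu_k-\mu_l$ is supported in $\mathcal S_1$ and $\Delta_{kl}\ge1$.

(C2) $\Sigma$ is positive definite and belongs to $\mathcal L(\mathcal G)$.

(C3) $\kappa^{-1}I\preceq\Sigma\preceq I$.

For $\kappa=\infty$, condition (C3) is omitted. No sparsity is imposed on the directions $\Omega(\mu_k-\mu_l)$, so the JI features may far outnumber the observations. Let $C_{\max}$ be the size of the largest connected component of $\mathcal G$ that meets $\mathcal S_1$.

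The excess rate $\mathcal E(\widehat Y)$ of a classifier is its misclassification probability, averaged over the training sample, minus that of the Bayes rule. Define

$$\mathcal R(\mathcal G,\kappa)=\inf_{\widehat Y}\sup_{\Theta(\mathcal G,\kappa)}\mathcal E(\widehat Y),$$

$$\mathcal R_{\rm known}=\max_{\mathcal G}\mathcal R(\mathcal G,\kappa),\qquad \mathcal R_{\rm unknown}=\inf_{\widehat Y}\max_{\mathcal G}\sup_{\Theta(\mathcal G,\kappa)}\mathcal E(\widehat Y).$$

The maxima run over graphs of degree at most $d$, where $d\ge1$. The infima run over all classifiers, linear or not.

### 2.3 Algorithm of Reweighted Discriminant Analysis

Let $\overline X_k$ be the class means and $\overline X$ the grand mean. Orthonormal contrasts within the classes give $n-K$ independent $N(0,\Sigma)$ vectors, independent of the class means. We call them the residuals.

*Covariance step.* Put $J=\lceil\log_2\kappa\rceil+1$. Take disjoint batches of residuals of sizes

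$$m_j=\left\lfloor\frac{n-K}{2(J-j+1)^2}\right\rfloor,\qquad j=1,\dots,J,$$

and let $S_j$ be the second moment matrix of batch $j$. Starting from $\widehat A_0=I$, compute

$$\widehat\Sigma_j=\underset{M\in\mathcal L(\mathcal G)}{\arg\min}\ \big\|\widehat A_{j-1}^{-1/2}(S_j-M)\widehat A_{j-1}^{-1/2}\big\|_F,\qquad \widehat A_j=\widehat\Sigma_j+2^{-j}I.\tag{1}$$

Return $\widehat\Sigma=\widehat\Sigma_J$. If a batch is empty or a matrix to be inverted is not positive definite, return $I$.

*Classification step.* With $\widehat\Omega=\widehat\Sigma^{-1}$, let $\widehat\nu_k$ minimize $(\overline X_k-\overline X-\nu)'\widehat\Omega(\overline X_k-\overline X-\nu)$ over vectors $\nu$ supported in $\mathcal S_1$. Assign a new observation to

$$\widehat Y=\underset{1\le k\le K}{\arg\max}\ (X_{\rm new}-\overline X-\widehat\nu_k/2)'\widehat\Omega\widehat\nu_k.\tag{2}$$

Every step is a linear least squares problem, so the procedure runs in polynomial time. Without the ridge and the batches, (1) is the scoring iteration of Anderson (1973). Halving a ridge is borrowed from spectral sparsification (Kapralov et al., 2017), and a related recursive preconditioning appears in Kamath et al. (2019).

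## 3 Theoretical properties

We begin with no eigenvalue condition.

**Theorem 1** (Component size property): *For every graph $\mathcal G$ with $C_{\max}\ge\max(s,2)$,*

$$\mathcal R(\mathcal G,\infty)\asymp\min(1,C_{\max}/n).$$

The upper bound uses the full sample covariance matrix of each component. Knowledge of the zeros inside a component therefore cannot improve the order of the risk. Once the condition number is controlled, the components may be arbitrarily large.

**Theorem 2** (Upper bound for a known graph): *If $\mathcal G$ has degree at most $d$, the classifier (1)–(2) satisfies*

$$\sup_{\Theta(\mathcal G,\kappa)}\mathcal E(\widehat Y)\le C\,\frac{d\kappa+s+\log^8(np)}{n}.$$

**Theorem 3** (Lower bound for a known graph): *There is a constant $\kappa_0$ such that, if $d\ge3$, $\kappa\ge\kappa_0$ and $p\ge d\kappa^2$, some forest $\mathcal G$ of degree at most $d$ has*

$$\mathcal R(\mathcal G,\kappa)\ge c\min(1,d\kappa/n).$$

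**Theorem 4** (Cost of an unknown graph): *We always have*

$$\mathcal R_{\rm unknown}\le C\,\frac{d^2\kappa^2\log(np)+s}{n}.$$

*Put $\Lambda=\min(\log p,\sqrt\kappa)$. There is a constant $C_0$ such that, if $d\ge3$ and $\Lambda\ge C_0\log(nd\kappa)$, then*

$$\mathcal R_{\rm unknown}\ge c\min(1,d^2\kappa^2\Lambda/n).$$

The upper bound in Theorem 4 comes from the thresholding argument of Bickel and Levina (2008); the new part is the lower bound. All three lower bounds hold even with a single MI feature and known class means. Combining Theorems 2–4, with $C_0$ enlarged if necessary, gives the following.

**Corollary 1** *If $d\ge3$, $s\le d\kappa$, $p\ge(nd\kappa)^{C_0}$ and $\kappa\ge\log^8p$, then*

$$\mathcal R_{\rm known}\asymp\min\Big(1,\frac{d\kappa}{n}\Big),\qquad \mathcal R_{\rm unknown}\asymp\min\Big(1,\frac{d^2\kappa^2\log p}{n}\Big).$$

For instance, take $s=1$, $d=3$, $\log p\asymp n^{\varsigma}$ and $\kappa=n^a$, with $a>8\varsigma>0$. The Bayes rate can be approached uniformly on known graphs if and only if $a<1$, and on unknown graphs if and only if $a<(1-\varsigma)/2$.

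Remark 1. Suppose that each nonzero covariance, and the largest mean difference of each MI feature, exceeds a large multiple of $\{\log(np)/n\}^{1/2}$ in absolute value. Under (C3), thresholding then recovers the graph and the MI features with probability $1-O(1/n)$, so Theorem 2 applies to the estimated graph and set. A minimum edge strength assumption, like (A5) of Li et al. (2019), thus reduces the required sample size from quadratic to at most linear in $\kappa$.

Remark 2. The lower bounds show where the two exponents come from. A tree of degree three can spread Fisher's direction over many features whose combination has relative variance $1/\kappa$. Covariances of size $\epsilon$ with further features then change $\Delta^2$ by order $\kappa\epsilon^2$. If those further features also combine into variables of variance $1/\kappa$, the change has order $\kappa^2\epsilon^2$. In the second construction the useful combinations are hidden among many identical decoys, which is possible only when the graph is unknown.

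## 4 An Example with Three Features

Recovering the graph does not by itself make the thresholded matrix safe to invert. Let $K=2$ and $n_1=n_2$. Let $X_2,X_3,Z$ be independent standard normal variables, and put

$$X_1=X_2+X_3+\eta(Z\pm1/2),$$

where the sign gives the class. Feature 1 is MI and the other two are JI. The condition number is $\kappa\asymp\eta^{-2}$ as $\eta\to0$, and the Bayes rate is $\Phi(-1/2)\approx0.31$.

With all three features retained, mLDA is Fisher's rule computed from the class means and $\widetilde\Sigma_{ij}=S_{ij}1(|S_{ij}|\ge\alpha)$, where $S$ is the pooled sample covariance matrix.

**Proposition 1** *Suppose that $n/\kappa\to\infty$, $n/\kappa^2\to0$, $\alpha\to0$ and $\sqrt n\,\alpha\to\infty$. Then $\widetilde\Sigma$ has the correct graph with probability tending to one, but the misclassification rate of this rule tends to $1/2$.*

Setting $S_{23}$ to its true value, zero, destroys a cancellation among the sampling errors. The weights in (1) account for the dependence among these errors. The example lies outside the bounded eigenvalue assumption of Li et al. (2019) and does not contradict their theorems.

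## 5 Discussion

Connected components are the right measure of complexity when nothing is assumed about the eigenvalues. Under an eigenvalue bound, the degree and condition number limit the cost of even the largest components. In the range of Corollary 1, knowing the graph saves a factor $d\kappa\log p$ in sample size.

The results have several limits. The proofs use normality, and the algorithm needs an upper bound on $\kappa$. The rate $d\kappa/n$ is a worst case over graphs, and particular graphs can be easier. We have not optimized the constants or the exponent 8. When $\log p$ is much larger than $\sqrt\kappa$, the two bounds in Theorem 4 do not match, and we have not determined the rate there.

## Appendix: Technical lemmas and proofs

### A.1 Upper bounds

Write $\rho=\|\Omega^{1/2}\widehat\Sigma\Omega^{1/2}-I\|$ for the relative error of a symmetric estimator $\widehat\Sigma$.

**Lemma 1** *Assume (C1), and let $\widehat\Sigma$ be a function of the residuals. Rule (2), defined arbitrarily when $\widehat\Sigma$ is not positive definite, has*

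$$\mathcal E(\widehat Y)\le C\{E\min(\rho^2,1)+s/n\}.$$

*Proof.* It suffices to condition on a $\widehat\Sigma$ with $\rho\le1/2$. Change coordinates so that $\Sigma=I$. Then $\|\widehat\Omega\|\le2$ and $\|\widehat\Omega-I\|\le2\rho$.

Put $\bar\mu=E\overline X$ and $z_k=\widehat\nu_k-(\mu_k-\bar\mu)$. The map from $\overline X_k-\overline X$ to $\widehat\nu_k$ is a projection of rank $s$ and norm at most $\sqrt3$, and it fixes $\mu_k-\bar\mu$. Hence $E\|z_k\|^2\le3s/n_k$.

Wherever (2) chooses $l$ and the Bayes rule chooses $k$, the corresponding two-class rules also disagree. The excess rate is therefore at most $2/K$ times the sum of the two-class excess rates.

Fix a pair $k,l$. Put $\delta=\mu_k-\mu_l$, $\Delta=\|\delta\|\ge1$ and $\widehat\beta=\widehat\Omega(\delta+z_k-z_l)$. Let $\phi$ be the angle between $\widehat\beta$ and $\delta$. The conditional error of the two-class rule is

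$$\tfrac12\sum_{\pm}\Phi\big(-\tfrac12\Delta\cos\phi\pm t\big),\qquad t=\frac{\widehat\beta'\{\overline X-\bar\mu+(z_k+z_l)/2\}}{\|\widehat\beta\|}.$$

Let $r=\|\widehat\beta-\delta\|/\Delta$, so that $r\le2\rho+2\|z_k-z_l\|$. If $r\le1/2$, then $\cos\phi\ge1-r^2\ge1/2$. Since $|\Phi''|\le1$, the conditional excess is at most

$$r^2(\Delta/2)\Phi'(\Delta/4)+t^2/2\le C(r^2+t^2).$$

The last bound is trivial if $r>1/2$. Finally, $\overline X$ is independent of all the $z_k$, so $Et^2\le Cs/n$. ∎

The next lemma is the source of the linear dependence on $\kappa$.

**Lemma 2** *Let $\mathcal G$ have degree at most $d$, let $W$ be positive definite, and let $(B_a)$ be a Frobenius orthonormal basis of $W^{1/2}\mathcal L(\mathcal G)W^{1/2}$. Then*

$$\Big\|\sum_aB_a^2\Big\|\le(d+1)\frac{\lambda_{\max}(W)}{\lambda_{\min}(W)}.$$

*Proof.* Fix a unit vector $u$. Put $z=W^{1/2}u$, $\lambda=\lambda_{\min}(W)$ and $T(M)=W^{1/2}Mz$. Then $\sum_a\|B_au\|^2$ is the squared Hilbert–Schmidt norm of $T$ on $\mathcal L(\mathcal G)$, when that space carries the squared norm $\|W^{1/2}MW^{1/2}\|_F^2$.

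A Hilbert–Schmidt norm cannot decrease when the norm on the domain is reduced or the domain is enlarged. Reduce the squared norm to $\lambda\|W^{1/2}M\|_F^2$. Enlarge the domain to all matrices, symmetric or not, whose $j$th column is supported on $j$ and its neighbors.

For each $j$, choose a basis $(f_{ji})_i$ of the vectors with that support, orthonormal for the inner product given by $W$. It has at most $d+1$ elements. The matrices $\lambda^{-1/2}f_{ji}e_j'$ form an orthonormal basis of the enlarged domain, and $T$ maps each to a vector of squared length $z_j^2/\lambda$. Thus $\sum_a\|B_au\|^2\le(d+1)\|z\|^2/\lambda$, and $\|z\|^2\le\lambda_{\max}(W)$. ∎

We use the following consequence of Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023). If $G$ has centered, jointly Gaussian entries and at most $N\ge2$ rows and columns, then

$$E\|G\|^2\le C\{\sigma(G)^2+v(G)^2\log^3N\},\tag{3}$$

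where $\sigma(G)^2=\max(\|EG'G\|,\|EGG'\|)$ and $v(G)^2=\sup_{\|U\|_F\le1}E\{\operatorname{tr}(U'G)\}^2$. The next proof decouples as in Levina and Vershynin (2012) and then iterates (3), a strategy developed systematically by Bandeira et al. (2025).

**Lemma 3** *Let $\Pi$ be the Frobenius projection onto a space of symmetric $p\times p$ matrices with orthonormal basis $(B_a)$, where $\|\sum_aB_a^2\|\le D$. Let $S$ be the second moment matrix of $m$ independent $N(0,\Gamma)$ vectors, with $\Gamma\preceq2I$. If $\ell\ge\log^3(3mp)$ and $m\ge D+\ell^2$, then*

$$E\|\Pi(S-\Gamma)\|^2\le C(D+\ell)/m.$$

*Proof.* By Jensen's inequality we may replace $\Gamma$ in $S-\Gamma$ by an independent copy of $S$. For independent $y,\tilde y\sim N(0,\Gamma)$,

$$y'B_ay-\tilde y'B_a\tilde y=(y-\tilde y)'B_a(y+\tilde y),$$

and the vectors $y\pm\tilde y$ are independent $N(0,2\Gamma)$. Adding independent noise raises both covariances to $4I$. By Jensen's inequality again,

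$$E\|\Pi(S-\Gamma)\|^2\le16m^{-2}E\|G\|^2,\qquad G=\sum_a(g'A_ah)B_a,$$

where $A_a=I_m\otimes B_a$ and $g,h$ are independent $N(0,I_{mp})$ vectors.

Given $h$, the matrix $G$ is Gaussian with $v(G)=\|G_1\|$ and $\sigma(G)=\|G_2\|$, where

$$G_1=\sum_a(A_ah)\otimes e_a',\qquad G_2=\sum_a(A_ah)\otimes B_a.$$

Both have the form $H=\sum_a(A_ah)\otimes F_a$ with Frobenius orthonormal $F_a$. For such a matrix,

$$EH'H=m\sum_aF_a'F_a,\qquad \|EHH'\|=\Big\|\sum_aA_a\otimes F_a\Big\|^2\le D\Big\|\sum_aF_a'F_a\Big\|,$$

by the operator Cauchy–Schwarz inequality. Moreover, $\operatorname{tr}(U'H)=\sum_au_a'A_ah$ for vectors $u_a$ with $\sum_a\|u_a\|^2\le\|U\|_F^2$, by Bessel's inequality. Its variance is $\|\sum_aA_au_a\|^2\le D\|U\|_F^2$, so $v(H)^2\le D$.

The norm of $\sum_aF_a'F_a$ is 1 for $G_1$ and at most $D$ for $G_2$. Since $m\ge D$, (3) gives

$$E\|G_1\|^2\le C(m+D\ell),\qquad E\|G_2\|^2\le C(mD+D\ell).$$

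Applying (3) to $G$ given $h$ yields $E\|G\|^2\le C(mD+m\ell+D\ell^2)\le Cm(D+\ell)$. ∎

*Proof of Theorem 2.* We may assume that $n$ exceeds a large multiple of $d\kappa+\log^8(np)$, since otherwise the bound is trivial. Put $\ell=\log^3(3np)$ and $D_j=3(d+1)2^j$. Then $J\le C\log n$ and $m_j\ge D_j+\ell^2$ for every $j$.

Let $A_j=\Sigma+2^{-j}I$. Let $\mathcal F_j$ be the event that $\frac12A_i\preceq\widehat A_i\preceq\frac32A_i$ for all $i\le j$. By (C3), $\mathcal F_0$ holds.

Condition on the first $j-1$ batches and suppose that $\mathcal F_{j-1}$ holds. The matrix $W=\widehat A_{j-1}^{-1}$ has condition number at most $3\cdot2^j$, and $\Gamma=W^{1/2}\Sigma W^{1/2}\preceq2I$. Let $\Pi$ project onto $W^{1/2}\mathcal L(\mathcal G)W^{1/2}$. Because $\Pi\Gamma=\Gamma$,

$$\eta_j:=\|W^{1/2}(\widehat\Sigma_j-\Sigma)W^{1/2}\|=\|\Pi(W^{1/2}S_jW^{1/2}-\Gamma)\|.$$

Lemmas 2 and 3 give $E(\eta_j^21_{\mathcal F_{j-1}})\le C(D_j+\ell)/m_j$. Also,

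$$\pm(\widehat\Sigma_j-\Sigma)\preceq\tfrac32\eta_jA_{j-1}\preceq3\eta_jA_j,$$

so $\mathcal F_j$ holds if $\eta_j\le1/6$. At the last stage $A_{J-1}\preceq2\Sigma$. Hence, on $\mathcal F_{J-1}\cap\{\eta_J\le1/6\}$, the matrix $\widehat\Sigma_J$ is positive definite and $\rho\le3\eta_J$. Markov's inequality now gives

$$E\min(\rho^2,1)\le\frac Cn\sum_{j=1}^J(J-j+1)^2(D_j+\ell)\le C\,\frac{d\kappa+J^3\ell}{n}.$$

Lemma 1 completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Discard the components that miss $\mathcal S_1$; this leaves the Bayes rate unchanged. On each of the at most $s$ remaining components, use the pooled sample covariance matrix.

The singular values of an $N\times r$ standard Gaussian matrix, with $N\ge r$, lie within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound and integration give $E\min(\rho^2,1)\le C(C_{\max}+\log s)/n$. Apply Lemma 1 and use $s\le C_{\max}$. ∎

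*Proof of the upper bound in Theorem 4.* We may assume $\log(np)\le cn$. Threshold the pooled covariance matrix $S$ at $\alpha=C\{\log(np)/n\}^{1/2}$. By Bernstein's inequality, $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\alpha/2$ with probability at least $1-1/n$. On this event, the error of the thresholded matrix has at most $d+1$ nonzero entries per row, each of size at most $3\alpha/2$. Thus $\rho\le3\kappa(d+1)\alpha/2$, and Lemma 1 applies. ∎

### A.2 Lower bounds

We first make two reductions. Label the features so that $1\in\mathcal S_1$. Take known means $\mu_1=-\mu_2=\delta/2$, with $\delta$ a multiple of $e_1$, and $\mu_k=kTe_1$ for $k\ge3$. The training sample is then equivalent to $n$ independent $N(0,\Sigma)$ vectors. Any classifier has error at least $2/K$ times that of a classifier for classes 1 and 2. As $T\to\infty$, the Bayes rate tends to $2/K$ times the two-class Bayes rate. It therefore suffices to bound the two-class excess rate averaged over a prior on $\Sigma$.

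Next, all features can be rescaled by a common constant. Condition (C3) is thus met whenever the spectra in a family lie in one interval whose endpoints have ratio at most $\kappa$. Features not mentioned in a construction are independent standard normal variables.

**Lemma 4** *Let $V$ be positive definite, let $\delta'V^{-1}\delta=1$, and put $\beta=V^{-1}\delta$. For a set $\mathcal P$ of coordinates, let $b=\sum_{u\in\mathcal P}\beta_u^2$ and $\omega=\max_{u\in\mathcal P}(V^{-1})_{uu}$. An observation consists of independent vectors $\xi_u\sim N(0,I_r)$, $u\in\mathcal P$, and*

$$U=\pm\delta/2+\sum_{u\in\mathcal P}(\theta_u'\xi_u)e_u+N(0,V),$$

*where the sign is the class and the noise is independent. For every $\theta$ the Bayes rate is $\Phi(-1/2)$. If the $\theta_u$ are independent $N(0,\tau^{-1}I_r)$ vectors, every classifier trained on $n$ observations has average excess rate at least*

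$$\frac{c\,rb}{\tau+n\omega+3r\|V^{-1}\|}.$$

*Proof.* For known $\theta$ the sum can be subtracted, which gives the Bayes rate. Write that sum as $\Xi_t\theta$ for observation $t$, with $t=0$ denoting the new observation.

The posterior of $\theta$ given the training sample is Gaussian with precision $P=\tau I+\sum_{t=1}^n\Xi_t'V^{-1}\Xi_t$. Given also $\Xi_0$, the two predictive laws of $U_0$ are Gaussian, with mean difference $\delta$ and covariance $V+\Xi_0P^{-1}\Xi_0'$. By Woodbury's identity, their squared Mahalanobis distance is $1-y'Q^{-1}y$, where

$$y=\Xi_0'\beta,\qquad Q=P+\Xi_0'V^{-1}\Xi_0.$$

The average excess rate is therefore at least

$$E\,\Phi\big(-\tfrac12\sqrt{1-y'Q^{-1}y}\big)-\Phi(-\tfrac12)\ge c\,E(y'Q^{-1}y)\ge c\,\frac{(E\|y\|^2)^2}{E(y'Qy)},$$

where the last step is the Cauchy–Schwarz inequality.

Here $y=(\beta_u\xi_{0u})_u$, so $E\|y\|^2=rb$. For $t\ge1$, the nonzero entries $\beta_u\xi_{tu}'\xi_{0u}$ of $\Xi_ty$ are centered and uncorrelated, with variances $r\beta_u^2$. Each such $t$ contributes at most $rb\omega$ to $E(y'Qy)$. The term $t=0$ contributes at most $\|V^{-1}\|E\|\Xi_0y\|^2=\|V^{-1}\|br(r+2)$, and $\tau I$ contributes $\tau rb$. ∎

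*Proof of the lower bound in Theorem 1.* Choose the labels so that feature 1 lies in a component $\mathcal C$ of size $C_{\max}=r+1$. Let $L$ be the graph Laplacian of $\mathcal C$. By connectedness, deleting its first row and column gives a positive definite matrix $L_0$. Let $W\sim N(0,L)$, so that $\sum_{j\in\mathcal C}W_j=0$, and let $Z$ be an independent standard normal variable.

For $\theta\in\mathbb R^r$ and $\eta>0$, put $a=L_0^{-1/2}\theta$ and

$$X_1=W_1+\eta(Z\pm1/2),\qquad X_j=\frac{W_j}{1-\eta a_j}\quad(j\in\mathcal C\setminus\{1\}).$$

This is defined for almost every $\theta$, and the covariance matrix belongs to $\mathcal L(\mathcal G)$. Consider the invertible transformation

$$\xi=L_0^{-1/2}X_{\mathcal C\setminus\{1\}},\qquad U=\eta^{-1}\sum_{j\in\mathcal C}X_j,$$

which does not depend on $\theta$. Since $X_j-W_j=\eta a_jX_j$ for $j\ne1$,

$$U=\pm1/2+\theta'\xi+Z.$$

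In particular, $\Sigma$ is positive definite and $\Delta_{12}=1$.

For fixed $\theta$, the law of $\xi$ tends to $N(0,I_r)$ in total variation as $\eta\to0$. Give $\theta$ the prior $N(0,n^{-1}I_r)$. By dominated convergence, the joint law of the $n+1$ observations tends in total variation to that in Lemma 4 with $V=\delta=1$ and $\tau=n$. The lemma gives the lower bound $cr/(2n+3r)$. ∎

The remaining lower bounds use the following trees.

**Lemma 5** *Let $q\ge7$ and $h$ be integers with $2q\le h\le\gamma:=(3/2)^q$. On the complete binary tree of depth $h$, rooted at feature 1, there is a covariance matrix $V_h$ with the following properties.*

*(i) Its off-diagonal entries vanish outside the edges, and $(8\gamma^2)^{-1}I\preceq V_h\preceq5I$.*

*(ii) The vector $\delta=\gamma^{-1/2}e_1$ has $\delta'V_h^{-1}\delta=1$, and $V_h^{-1}\delta$ equals $\gamma2^{-h/2}$ at every leaf.*

*(iii) If the lowest common ancestor of leaves $u,v$ has height $j\ge0$, then $0\le(V_h^{-1})_{uv}\le4(3/4)^j$.*

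*(iv) The indicator vector $\mathbf 1$ of the leaves satisfies $\mathbf 1'V_h^{-1}\mathbf 1\ge\gamma^22^h$.*

*Proof.* Put $w_i=(3/2)^{\max(i-h+q,0)/2}$ for $0\le i\le h$, so that $w_0=1$ and $w_h^2=\gamma$. Take independent standard normal variables $Z_v$. At a leaf, set $X_v=Z_v$. At a vertex of depth $i$ with children $v_1,v_2$, set

$$X_v=Z_v-\frac{w_{i+1}}{\sqrt2\,w_i}(Z_{v_1}+Z_{v_2}),$$

except that $Z_1$ is multiplied by $\gamma^{-1/2}$ at the root. Write $X=BZ$ and $V_h=BB'$.

Two features share a variable $Z_v$ only if they are adjacent. The rows of the off-diagonal part of $B$ have disjoint supports, so $\|B\|\le1+\sqrt{3/2}<\sqrt5$.

Suppose that $v$ has depth $i$, and that $u$ has depth $j$ and lies in the subtree of $v$. Back substitution gives

$$(B^{-1})_{vu}=(w_j/w_i)\,2^{-(j-i)/2},\tag{4}$$

with an extra factor $\gamma^{1/2}$ when $v$ is the root. All other entries vanish. The block of $B^{-1}$ from depth $j$ to depth $i$ has rows with disjoint supports. Its norm is therefore $w_j/w_i$, again with the extra factor when $i=0$. Summing the squared norms of the blocks,

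$$\|B^{-1}\|^2\le(\gamma+h)\sum_{j=0}^hw_j^2\le(\gamma+h)(h+3\gamma)\le8\gamma^2.$$

This proves (i).

Since $B^{-1}\delta=e_1$, the vector $V_h^{-1}\delta$ is the first row of $B^{-1}$, and (4) gives (ii). The entry $(V_h^{-1})_{uv}$ is a sum over the common ancestors of $u$ and $v$. An ancestor of height $i<h$ contributes at most $(3/4)^i$, and the root contributes $\gamma^22^{-h}\le(3/4)^h$. This proves (iii). Finally, $\mathbf 1'V_h^{-1}\mathbf 1\ge(\mathbf 1'V_h^{-1}\delta)^2$ by the Cauchy–Schwarz inequality, which gives (iv). ∎

From now on, $q$ is the largest integer with $640\gamma^2\le\kappa$, so $\gamma^2\asymp\kappa$. We take $\delta=\gamma^{-1/2}e_1$ and put $r=d-1$. The tree of depth $2q$ has $m=4^q\le\gamma^4$ leaves.

*Proof of Theorem 3.* Use the model of Lemma 4 with $V=V_{2q}$, with $\mathcal P$ the set of leaves, and with $\tau=n+r\gamma^2$. Its graph is the binary tree with $r$ pendant vertices attached to each leaf. This graph has degree at most $d$ and at most $(d+1)m\le p$ vertices. Lemma 5 gives $b=\gamma^2$, $\omega\le4$ and $\|V^{-1}\|\le8\gamma^2$. The average excess rate is thus at least $cr\gamma^2/\tau$.

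Suppose that every $\|\theta_u\|\le1$. The map from the noise and the $\xi_u$ to the centered observation then has norm at most 2, and so does its inverse. The spectrum lies in $[1/(32\gamma^2),20]$, which is admissible. The remaining values of $\theta$ have prior probability at most

$$mP(\chi_r^2>\tau)\le\tau^22^{r/2}e^{-\tau/4}\le\tau^2e^{-\tau/8}.$$

Since $\tau\ge\gamma^2$, this is less than half of $cr\gamma^2/\tau$ when $\kappa_0$ is large. Finally, $r\gamma^2/\tau\asymp\min(1,d\kappa/n)$. ∎

*Proof of the lower bound in Theorem 4.* Let $h$ be the largest even integer with $h\le\gamma$ and $2^{4h+1}\le p$, and put $M=2^h$. If $C_0$ is large, then $\kappa$ is large, $h\asymp\Lambda$, and $M\ge(nd\kappa^2)^{20}$. In particular, $h>2q$ and $f:=mr\le M^{1/20}$. Set

$$\epsilon^2=\min\Big\{\frac{h}{1024(n+1)},\ \frac1{(32r\gamma^2)^2}\Big\}.$$

*Step 1: the prior.* Let $\Sigma_0$ be block diagonal. Its first block is $V_h$, which we call the large tree and which contains feature 1. It also has $J=M/(2m)$ pools, each consisting of $M^3$ copies of $V_{2q}$. This uses at most $2M+M^4\le p$ features. Divide the leaves of the large tree into $\sqrt M$ cells, one for each subtree of height $h/2$.

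We add edges in $J$ rounds. A leaf of the large tree is *free* if it has received fewer than $r$ new edges, and a cell is free if it contains a free leaf. In round $j$:

1. Choose a copy uniformly from pool $j$.
2. Independently choose a uniform set of $f$ free cells, and take the first free leaf in each.
3. Join these leaves to the leaves of the chosen copy in a fixed order, $r$ to each. Give every new edge covariance $\epsilon$.

The rounds create $Jf=Mr/2$ edges in all. At least half of the leaves, and hence half of the cells, are therefore always free. The resulting graph has degree at most $d$.

Let $H_j$ be the symmetric matrix added in round $j$, and put $\Sigma_j=\Sigma_0+H_1+\dots+H_j$. Bounding row sums gives

$$\|\Sigma_j-\Sigma_0\|\le r\epsilon\le\tfrac14\lambda_{\min}(\Sigma_0),\tag{5}$$

and the same bound holds for $\|H_j\|$. The spectrum of $\Sigma_J$ lies in $[3/(32\gamma^2),6]$, which is admissible. Our prior is the law of $\Sigma_J$.

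*Step 2: the new edges lower the Bayes rate.* Let $N$ be the block of $\Sigma_J$ between the large tree and all other features. Let $\Omega_*$ be the inverse of the block of $\Sigma_0$ on those other features, and put $\beta=V_h^{-1}\delta$. Then

$$\delta'\Sigma_J^{-1}\delta=\delta'(V_h-N\Omega_*N')^{-1}\delta\ge1+\beta'N\Omega_*N'\beta.$$

By Lemma 5(ii), $N'\beta$ equals $r\epsilon\gamma M^{-1/2}$ on the leaves of the chosen copies and vanishes elsewhere. By Lemma 5(iv), the last term is at least

$$g:=J\,\frac{r^2\epsilon^2\gamma^2}{M}\,\gamma^2m=\frac{r^2\epsilon^2\gamma^4}{2}\asymp\min\Big(1,\frac{d^2\kappa^2\Lambda}{n}\Big).$$

Thus (C1) holds, and the Bayes rate under every $\Sigma_J$ is at most $\Phi(-1/2)-cg$. Under $\Sigma_0$ it is $\Phi(-1/2)$.

*Step 3: reduction to one round.* Let $Q_j$ be the law of $n+1$ independent $N(0,\Sigma_j)$ vectors, averaged over the first $j$ rounds. Condition on the first $j-1$ rounds, and define

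$$P_0=N(0,\Sigma_0/2)^{\otimes(n+1)},\qquad P_1=E_{H_j}\,N(0,\Sigma_0/2+H_j)^{\otimes(n+1)}.$$

By (5), $\Sigma_{j-1}-\Sigma_0/2$ is positive semidefinite. Adding independent noise with this covariance turns $P_0$ and $P_1$ into the conditional versions of $Q_{j-1}$ and $Q_j$. Adding noise and averaging cannot increase total variation distance. It therefore suffices to bound the distance between $P_0$ and $P_1$, uniformly over the earlier rounds.

*Step 4: one round is undetectable.* Let $N_j$ be the off-diagonal block of $H_j$, and put $R=2V_h^{-1/2}N_j\Omega_*^{1/2}$. By (5), $\|R\|\le1/2$. Tildes will denote an independent repetition of round $j$.

For symmetric $F,\widetilde F$ of norm less than one, consider the likelihood ratios of $N(0,I+F)$ and $N(0,I+\widetilde F)$ with respect to $N(0,I)$. Gaussian integration shows that their product has mean $\det(I-F\widetilde F)^{-1/2}$, an identity also used by Cai and Zhou (2012). In our block form it gives

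$$1+\chi^2(P_1,P_0)=E\det(I-R'\widetilde R)^{-(n+1)}.\tag{6}$$

If the two repetitions choose different copies, then $\widetilde RR'=0$ and the determinant equals one. They choose the same copy with probability $M^{-3}$, independently of their choices of cells.

In that case, let $O$ be the number of cells chosen by both. Summing over the new edges $(u,v)$ and $(\tilde u,\tilde v)$ of the two repetitions,

$$R'\widetilde R=4\epsilon^2\sum(V_h^{-1})_{u\tilde u}\,(\Omega_*^{1/2}e_v)(\Omega_*^{1/2}e_{\tilde v})'.$$

By Lemma 5(iii), each outer product has nuclear norm at most 4. Exactly $O$ pairs $u,\tilde u$ lie in a common cell. A second use of Lemma 5(iii) gives

$$\|R'\widetilde R\|_*\le64\epsilon^2\{O+f^2(3/4)^{h/2}\}.$$

The series for the logarithm gives $-\log\det(I-A)\le2\|A\|_*$ whenever $\|A\|\le1/4$. By the choice of $\epsilon$,

$$\det(I-R'\widetilde R)^{-(n+1)}\le\exp\big[\tfrac h8\{O+f^2(3/4)^{h/2}\}\big]\le Ce^{hO/8},$$

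since $hf^2(3/4)^{h/2}\le hM^{-1/10}\le C$.

Any $i$ specified free cells are all chosen with probability at most $(2f/\sqrt M)^i$. As $e^{h/8}\le M^{1/4}$,

$$Ee^{hO/8}\le\sum_iM^{i/4}E\binom Oi\le\sum_i\binom fi\big(2fM^{-1/4}\big)^i\le\exp(2f^2M^{-1/4})\le e^2.$$

Hence (6) yields $\chi^2(P_1,P_0)\le CM^{-3}$. Summing over the rounds, the total variation distance between $Q_J$ and $Q_0$ is at most $CJM^{-3/2}\le CM^{-1/2}$.

*Step 5: conclusion.* The training sample and the new observation are fixed functions of the labels and of $n+1$ centered vectors. The average error of any classifier under the prior is therefore within $CM^{-1/2}$ of its error under $\Sigma_0$, which is at least $\Phi(-1/2)$. By Step 2, its average excess rate is at least $cg-CM^{-1/2}$. Since $g\ge c/n$, $M^{-1/2}\le(n\kappa)^{-10}$ and $\kappa$ is large, the second term is at most half the first. ∎

### A.3 Proof of Proposition 1

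The entries of $S-\Sigma$ are $O_P(n^{-1/2})$. With probability tending to one, thresholding therefore removes $S_{23}$ and nothing else. On that event,

$$\widetilde\Sigma^{-1}=\operatorname{diag}(0,S_{22}^{-1},S_{33}^{-1})+\zeta^{-1}\tilde b\tilde b',$$

where

$$\tilde b=\Big(1,-\frac{S_{12}}{S_{22}},-\frac{S_{13}}{S_{33}}\Big)',\qquad \zeta=S_{11}-\frac{S_{12}^2}{S_{22}}-\frac{S_{13}^2}{S_{33}}.$$

Substituting the definition of $X_1$ gives $\zeta=-2S_{23}+O_P(\eta^2+n^{-1})$. Since $n\eta^4\to0$, the variable $\sqrt n\,\zeta$ converges in law to $N(0,4)$.

Put $b=(1,-1,-1)'$ and $\widehat\delta=\overline X_1-\overline X_2$. Since $n^{-1/2}=o(\eta)$, we have $\tilde b=b+o_P(\eta)$, $\widehat\delta=\eta e_1+o_P(\eta)$ and $\overline X=o_P(\eta)$. Thus $\tilde b'\widehat\delta=\eta\{1+o_P(1)\}$, and

$$\frac{\zeta}{\tilde b'\widehat\delta}\,\widetilde\Sigma^{-1}\widehat\delta=b+o_P(\eta).$$

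With probability tending to one, the statistic $(X_{\rm new}-\overline X)'\widetilde\Sigma^{-1}\widehat\delta$ therefore has the sign of $\zeta\{Z_{\rm new}\pm1/2+o_P(1)\}$. The sign of $\zeta$ is asymptotically uniform and is independent of the new observation. The misclassification rate thus tends to $1/2$. ∎
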